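# A SQUARED-LOGARITHM LAW FOR THE NUMBER OF REPLICAS IN WEIGHTED ENSEMBLE SAMPLING OF REVERSIBLE CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted ensemble sampling with $N$ replicas estimates a steady-state average with asymptotic variance at least $\mu(v)^2/N$, where $v$ is the value function of Aristoff and Zuckerman. This bound is known to be approached as $N\to\infty$. We ask how many replicas are needed. Consider a finite reversible chain whose nonzero transition probabilities are at least $\kappa$, and whose mixing time and inverse stationary probabilities are at most $e^\Lambda$. We show that $O(\varepsilon^{-3}\kappa^{-1}\Lambda^2)$ replicas attain the bound within a factor $1+\varepsilon$, for every observable. The algorithm uses a modified value function, and a selection step that conserves linear statistics in place of bin weights. Both can be learned during the run. We prove analogous bounds for finite reversible chains with source-sink recycling, with $\Lambda^4$ in place of $\Lambda^2$, and for overdamped Langevin dynamics on a torus of any dimension with very frequent resampling. The exponent 2 is optimal for finite reversible chains. A number of replicas exponential in $\Lambda$ can be necessary without reversibility, or with multinomial, residual or stratified resampling in bins. All results concern the long-time limit.

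**Key words.** Markov chains, resampling, weighted ensemble, steady state, metastability, Littlewood–Paley–Stein theory

**AMS subject classifications.** 65C05, 65C40, 60J10, 42B25, 82C80

## 1. Introduction

Weighted ensemble (WE) sampling, introduced by Huber and Kim [13], runs weighted replicas of a Markov chain and at regular intervals copies some and discards others. The weights are reset so that the ensemble stays unbiased and has total weight one. Time averages then converge to steady-state averages for any number $N$ of replicas [1]. The main applications are to small probabilities and long mean first passage times.

Aristoff and Zuckerman [3] derived a rule for placing the replicas: each region receives them in proportion to its weight times a value function $v$. They noted that the rule minimizes only the current term of the variance. They suggested that it is nevertheless optimal as $N\to\infty$ when bins are single states. Webber, Aristoff and Simpson [21] proved that the asymptotic variance is always at least $\mu(v)^2/N$, where $\mu$ is the steady state, and that fine bins come within a factor $1+\varepsilon$ of this once $N$ is large enough. Independent replicas give $\mu(v^2)/N$. For one-dimensional diffusions, the ratio of the two is exponential in the barrier height [2].

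These results do not say how large $N$ must be. An exponential gain is of little use if it takes exponentially many replicas to collect it. Our main result, Theorem 2, shows that this does not happen for finite reversible chains with transition probabilities bounded below. The number of replicas needed is quadratic in the logarithm of the mixing time and of the smallest stationary probability. No assumption is made on the energy landscape, on reaction coordinates, or on mixing inside bins. Related bounds hold for the recycled chains used to compute mean first passage times, and for frequently resampled Langevin dynamics.

We change WE in two ways. The value function is enlarged to account for the fluctuations that one allocation passes on to later generations. The selection step conserves a few smooth statistics of the ensemble instead of bin weights. The second change matters even in one dimension: on a periodic potential, standard resampling in bins needs exponentially many replicas, however the bins and allocation are chosen (Proposition 8).

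Population sizes have been studied for other splitting methods. Dean and Dupuis [9] treat branching schemes with a random population. For fixed populations on finite horizons, see Cérou, Del Moral and Guyader [8] and Cai and Dupuis [7]. The recent central limit theorem for WE in [16] takes $N\to\infty$. To our knowledge, there is no earlier polylogarithmic bound on the population needed to approach $\mu(v)^2/N$ for a general class of metastable chains.

Several of our tools are borrowed. The selection step is the flight phase of the cube method of Deville and Tillé [10], which is related to recombination [15]. The value function is built by the iteration of Rubio de Francia [19]. We bound it using Stein's square function argument [20], which Dungey [12] adapted to graphs. Lemma 11 is a form of the singular value decay known for Lyapunov equations [5]. The argument for recycled chains in Lemma 12 follows an idea used for shift-invariant function spaces [6].

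Our bounds concern the variance in the long-time limit, as in [3, 21]. They do not shorten the relaxation to steady state, and we do not claim that the value function is cheap to compute.

This article is organized as follows. Section 2 outlines the algorithm and states the main theorem. Section 3 gives the selection step in detail, together with a version that learns the chain as it runs. Section 4 contains three examples that give lower bounds. The proofs are in Section 5.

## 2. Algorithm

Let $K$ be a Markov kernel with stationary distribution $\mu$, and let $f$ be a bounded observable. We write $\eta(g)=\int g\,d\eta$ and $\bar g=g-\mu(g)$, and $\|\cdot\|_q$ for the norm of $L^q(\mu)$. We assume that $g\mapsto K^k\bar g$ decays geometrically in operator norm on $L^2(\mu)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Generation $t$ consists of at most $N$ replicas, or particles, $\xi_t^j$, with weights $\omega_t^j$ summing to one. Set

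$$
\eta_t=\sum_j\omega_t^j\delta_{\xi_t^j},\qquad \theta_T=\frac1T\sum_{t=1}^T\eta_t(f),\qquad \sigma^2=\limsup_{T\to\infty}T\,\mathbb E\big[(\theta_T-\mu(f))^2\big].
$$

### 2.1. Algorithm sketch

The algorithm uses a Poisson solution $h$ and a value function $W>0$, both defined in Section 2.2.

**Algorithm 1.** Fix $N$ and $0<\varepsilon\le1/4$ with $\varepsilon N\ge4$. Set

$$
A=\sqrt{\varepsilon N},\qquad D=\lfloor\varepsilon N\rfloor,\qquad M=N-D.
$$

Choose a space $\mathcal G$ of functions, of dimension at most $D$, that contains $1$, $W$ and $Kh$. For $t=0,1,2,\ldots$:

*Selection.* Resample without bias to get at most $N$ children $\hat\xi_t^i$ with weights $\hat\omega_t^i$, whose weighted empirical measure $\hat\eta_t$ satisfies

$$
\hat\eta_t(g)=\eta_t(g)\quad(g\in\mathcal G),\qquad \hat\omega_t^i\,W(\hat\xi_t^i)\le\frac{\eta_t(W)}{M}. \tag{1}
$$

*Mutation.* Move each child independently by one step of $K$, keeping its weight.

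Section 3.1 shows how to achieve (1). Bins correspond to a space $\mathcal G$ spanned by indicator functions.

### 2.2. The value function

For a function $g$, let $Vg=K(g^2)-(Kg)^2$ be its one-step variance. The Poisson solution and the value function of [3, 21] are

$$
h=\sum_{k\ge0}K^k\bar f,\qquad v=\sqrt{Vh}.
$$

We assume $\mu(v)>0$, since otherwise independent replicas already give $\sigma^2=0$.

Allocating in proportion to weight times $v$ gives a mutation variance of about $\eta_t(v)^2/N$. But $\eta_t(v)$ is itself random. The noise that a particle contributes to future values of $\eta_t(g)$ is measured by the *square function*

$$
Sg=\Big(\sum_{k\ge0}V(K^kg)\Big)^{1/2}.
$$

Controlling the noise in $\eta_t(v)$ calls for particles where $Sv$ is large. This in turn calls for particles where $S(Sv)$ is large, and so on. We therefore use

$$
W=\varepsilon\mu(v)+\sum_{k\ge0}A^{-k}S^kv, \tag{2}
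$$

where $S^k$ is the $k$-fold iterate of $S$.

At each point, $g\mapsto Sg$ is a seminorm that vanishes on constants. By telescoping, $\|Sg\|_2=\|\bar g\|_2$. Hence the series (2) converges in $L^2(\mu)$, and

$$
v\le W,\qquad SW\le AW. \tag{3}
$$

The $L^2$ bound on $S$ gives $\mu(W)\approx\mu(v)$ only when $N$ exceeds the gain $\mu(v^2)/\mu(v)^2$ itself. We will instead bound $S$ on $L^q$ with $q$ close to 1.

### 2.3. The number of particles

We consider three settings, each with a parameter $\Lambda\ge2$. In the first two, $K$ is irreducible and aperiodic on a finite set $E$. We write $\kappa$ for its smallest positive off-diagonal entry, $\mu_{\min}=\min_x\mu(x)$, and $t_{\rm mix}$ for its total variation mixing time with threshold $1/4$.

**(a) Reversible chains.** $K$ is reversible, and $\max\{1/\mu_{\min},\,t_{\rm mix}\}\le e^\Lambda$.

**(b) Recycled chains.** Start from a chain that is reversible with respect to a positive probability vector $\nu$. Obtain $K$ by replacing the row of a target state $R$ with a source distribution $\rho$. Let $K_0$ be $K$ with the row and column of $R$ set to zero, and let $\gamma=1-\|K_0\|_{L^2(\nu)}$. We require

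$$
\max\{1/\mu_{\min},\,t_{\rm mix},\,1/\nu_{\min},\,1/\gamma\}\le e^\Lambda .
$$

The mean first passage time from $\rho$ to $R$ is $1/\mu(R)-1$. A target set can be merged into one state without losing reversibility.

**(c) Langevin dynamics.** Let $P_t$ be the semigroup of $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$ on a flat torus of any dimension. Suppose $U$ is smooth, $\nabla^2U\ge-L$ with $L\ge1$, and $|f|\le1$. Let $\lambda$ be the spectral gap, and set

$$
H_0=\int_0^\infty P_t\bar f\,dt,\qquad u_0=\sqrt2\,|\nabla H_0|.
$$

We require $\max\{L,\,1/\lambda,\,1/\mu(u_0),\,1/\varepsilon\}\le e^\Lambda$. We take $K=P_\tau$ with $\tau=e^{-C_0\Lambda}$, where $C_0$ is a large absolute constant. This is the frequent-resampling regime studied in [2].

**Theorem 2.** *Let $0<\varepsilon\le1/4$, and suppose that*

$$
N\ge\frac{C\Lambda^2}{\kappa\varepsilon^3}\ \text{ in (a)},\qquad N\ge\frac{C\Lambda^4}{\kappa\varepsilon^3}\ \text{ in (b)},\qquad N\ge\frac{C\Lambda^2}{\varepsilon^3}\ \text{ in (c)}.
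$$

*Then there is a space $\mathcal G$ for which Algorithm 1 satisfies*

$$
\sigma^2\le(1+C\varepsilon)\frac{\mu(v)^2}{N}. \tag{4}
$$

A lazy irreducible chain with conductance $\Phi$ has $t_{\rm mix}\le C\Phi^{-2}\log(2/\mu_{\min})$, whether or not it is reversible [17]. Since $\Phi\ge\kappa\mu_{\min}$, a lazy chain in (a) has $\Lambda=O(\log(1/(\kappa\mu_{\min})))$.

For example, take lazy single-flip Metropolis dynamics on $n$ spins, where each flip changes the energy by $O(1)$ in units of temperature. Then $O(\varepsilon^{-3}n^3)$ particles suffice for every observable, even if the mixing time is exponential in $n$.

The proof also gives a bound on relative variance, in which rarity enters only through $\Lambda$.

**Corollary 3.** *Under the hypotheses of Theorem 2, every $f\ge0$ satisfies*

$$
\frac{\sigma^2}{\mu(f)^2}\le\frac{C\Lambda^p\,t_{\rm mix}}{\kappa N},
$$

*with $p=3$ in (a) and $p=5$ in (b).*

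In (b), $t_{\rm mix}$ is the mixing time of the recycled chain, which can be far shorter than the mean first passage time.

## 3. Mathematical framework

Let $\mathcal F_t$ contain the information available just before the $t$-th selection. By a *WE with $N$ particles* we mean any scheme with the following properties.

- Selection produces at most $N$ children, each a copy of a parent, with nonnegative weights summing to one. It may depend on the whole past.
- The total weight $Z_t^j$ of the children of $\xi_t^j$ satisfies $\mathbb E[Z_t^j\mid\mathcal F_t]=\omega_t^j$.
- Mutation is as in Algorithm 1.

This class includes the bin-based schemes of [3, 21]. Our lower bounds apply to all of it unless stated otherwise.

We assume $\mathbb E\eta_0\le c_0\mu$ for some finite $c_0$, which is automatic in (a) and (b). Then

$$
\mathbb E\hat\eta_t=\mathbb E\eta_t=(\mathbb E\eta_0)K^t\le c_0\mu .
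$$

So the particles avoid $\mu$-null sets. By approximation with bounded functions, $\mathbb E\eta_t(g)\to\mu(g)$ for every $g\in L^1(\mu)$.

### 3.1. Resampling

We drop the index $t$ and ignore parents of weight zero.

**Algorithm 4** (Selection step of Algorithm 1).

1. Set $p_j=M\omega^jW(\xi^j)/\eta(W)$ and $y=p$.
2. While more than $D$ coordinates of $y$ are not integers, do the following. Choose a nonzero vector $u$, supported on those coordinates, such that
$$\sum_ju_j\,g(\xi^j)/W(\xi^j)=0\qquad(g\in\mathcal G).$$
Let $a,b>0$ be the smallest numbers for which $y+au$ and $y-bu$ each have a new integer coordinate. Replace $y$ by $y+au$ with probability $b/(a+b)$, and otherwise by $y-bu$.
3. Give parent $j$ exactly $\lceil y_j\rceil$ children, which share the weight $\omega^jy_j/p_j$ equally.

The vector $u$ exists because $\dim\mathcal G\le D$, and the loop ends after at most $N$ passes. The vector $y$ is a nonnegative martingale, so selection is unbiased.

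For $g\in\mathcal G$, the quantity

$$
\sum_j\frac{\omega^jy_j}{p_j}\,g(\xi^j)=\frac{\eta(W)}M\sum_jy_j\frac{g(\xi^j)}{W(\xi^j)}
$$

is unchanged by the loop. Taking $g=1$ shows that the total weight is one. Taking $g=W$ gives $\sum_jy_j=M$, so there are at most $M+D=N$ children. Each child of parent $j$ has weight at most $\omega^j/p_j$. This proves (1).

### 3.2. Updating the transition matrix

As in [3], the kernel can be estimated during the run. In (a) or (b), let $n_t(x,y)$ count the mutations from $x$ to $y$ before generation $t$, and set

$$
Q_t(x,y)=\frac{n_t(x,y)+1/\#E}{\sum_{y'}n_t(x,y')+1}.
$$

Define $h_t$ and $W_t$ as in Section 2.2, with $Q_t$ in place of $K$. Let $\operatorname{dist}_\infty$ denote distance in the supremum norm. Among spaces $\mathcal U$ that contain the constants and have dimension at most $D-2$, choose $\mathcal U_t$ to minimize

$$
\sum_{k\ge1}\operatorname{dist}_\infty(Q_t^kW_t,\mathcal U)^2
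$$

to within $1/(t+1)$. At generation $t$, use the value function $W_t$ and the space $\mathcal G_t=\mathcal U_t+\operatorname{span}\{W_t,Q_th_t\}$.

**Theorem 5.** *In (a) and (b), under the hypotheses of Theorem 2, this adaptive algorithm also satisfies (4).*

Its only inputs are $E$, $f$, $N$, $\varepsilon$ and a simulator for $K$.

## 4. Examples: lower bounds on the number of particles

In each example $\kappa\ge1/8$, both $1/\mu_{\min}$ and $t_{\rm mix}$ are polynomial in $n$, and $n$ is large. Thus the parameter $\Lambda$, defined as in (a), has order $\log n$.

### 4.1. Random walk on a cycle

Let $K$ be the walk on $\mathbb Z_n$ that stays put with probability $1/2$ and steps to each neighbor with probability $1/4$. Let $f=(I-K)\mathbf 1_{\{0\}}$.

**Proposition 6.** *Every WE with $N$ particles satisfies*

$$
\sigma^2\ge\Big(1+\frac{c\log^2n}{N}\Big)\frac{\mu(v)^2}{N}.
$$

So the power of $\Lambda$ in Theorem 2(a) cannot be lowered. We do not claim that the power in (b), or the dependence on $\kappa$ and $\varepsilon$, is optimal.

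### 4.2. A driven cycle

On $\mathbb Z_n$, let $K(x,x+1)=1$ for $x\ne0$ and $K(0,0)=K(0,1)=1/2$. Let $f=\mathbf 1_{\{0\}}$. Since $K^n(x,x)\ge1/2$ and $K^n(x,x-1)\ge1/4$, the conductance bound applied to $K^n$ shows that $t_{\rm mix}$ is polynomial in $n$.

**Proposition 7.** *Every WE with $N$ particles satisfies*

$$
\sigma^2\ge\frac{n-1}{4N}\cdot\frac{\mu(v)^2}{N}.
$$

So reversibility cannot simply be dropped from Theorem 2.

### 4.3. Resampling in bins on a periodic potential

Let $n$ be a multiple of 4 and $b=\lceil4\log_2n\rceil$. On $\{0,\ldots,2bn\}$, set

$$
\mu(z)\propto2^{\operatorname{dist}(z,\,2b\mathbb Z)},\qquad K(z,z\pm1)=\tfrac14\min\Big\{1,\frac{\mu(z\pm1)}{\mu(z)}\Big\},
$$

with the remaining probability on the diagonal. There are $n$ wells. Let $f=\mathbf 1_{\{z>bn\}}$.

Call a selection step *negatively correlated* if

$$
\operatorname{Cov}(Z_t^j,Z_t^{j'}\mid\mathcal F_t)\le0\qquad(j\ne j').
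$$

This holds for multinomial, residual and stratified resampling performed independently in bins, with arbitrary adaptive bins and allocations. Indeed, given the bins and allocation, the offspring counts are sums of independent categorical draws, and the mean of $Z_t^j$ is $\omega_t^j$. It also holds for the splits and pairwise merges of [13], since each merge transfers a mean-zero amount of weight between two lineages. Systematic resampling need not satisfy it.

**Proposition 8.** *If selection is negatively correlated and $N\le n/4$, then*

$$
\sigma^2\ge\frac{cn}{\log^2n}\cdot\frac{\mu(v)^2}{N}.
$$

On the same chain, Algorithm 1 attains (4) with $O(\varepsilon^{-3}\log^2n)$ particles.

## 5. Mathematical analysis

Define the mutation and selection variances of a function $g$ by

$$
\operatorname{mut}_t(g)=\sum_i(\hat\omega_t^i)^2\,Vg(\hat\xi_t^i),\qquad \operatorname{sel}_t(g)=\mathbb E\big[(\hat\eta_t(g)-\eta_t(g))^2\mid\mathcal F_t\big].
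$$

Both are unchanged when a constant is added to $g$. By Jensen's inequality,

$$
\operatorname{sel}_t(g)\le\eta_t(g^2). \tag{5}
$$

For a random sequence $X_t$, write $\langle X\rangle=T^{-1}\sum_{t<T}\mathbb EX_t$. Terms $o(1)$ refer to $T\to\infty$ with everything else fixed.

### 5.1. Doob decomposition

The first identity below is the long-time form of the decomposition in [1, 3]. The second applies the same argument to the fluctuations of a single generation.

**Proposition 9.** *For every WE and every $g\in L^2(\mu)$,*

$$
T\,\mathbb E\big[(\theta_T-\mu(f))^2\big]=\langle\operatorname{mut}(h)+\operatorname{sel}(Kh)\rangle+o(1), \tag{6}
$$

$$
\langle\eta(\bar g)^2\rangle=\sum_{k\ge0}\langle\operatorname{mut}(K^kg)+\operatorname{sel}(K^{k+1}g)\rangle+o(1). \tag{7}
$$

*Moreover, $\langle\eta(g)^2\rangle=\mu(g)^2+\langle\eta(\bar g)^2\rangle+o(1)$.*

*Proof.* The expectations of $\operatorname{mut}_t(g)$, $\operatorname{sel}_t(g)$ and $\eta_t(\bar g)^2$ are each at most $c_0\|\bar g\|_2^2$. Since $\bar f=h-Kh$,

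$$
T(\theta_T-\mu(f))=\sum_{t<T}\big[\hat\eta_t(Kh)-\eta_t(Kh)\big]+\sum_{t<T}\big[\eta_{t+1}(h)-\hat\eta_t(Kh)\big]+\eta_0(Kh)-\eta_T(Kh).
$$

The brackets are martingale differences with conditional variances $\operatorname{sel}_t(Kh)$ and $\operatorname{mut}_t(h)$. The last two terms are bounded in $L^2$. This gives (6).

For fixed $t$, the sequence $\eta_0(K^t\bar g),\ \hat\eta_0(K^t\bar g),\ \eta_1(K^{t-1}\bar g),\ \ldots,\ \eta_t(\bar g)$ is a martingale. Hence

$$
\mathbb E\,\eta_t(\bar g)^2=\mathbb E\,\eta_0(K^t\bar g)^2+\sum_{s<t}\mathbb E\big[\operatorname{mut}_s(K^{t-s-1}g)+\operatorname{sel}_s(K^{t-s}g)\big].
$$

Sum over $t<T$. The result differs from $T$ times the series in (7) by at most $Cc_0\sum_k(k+1)\|K^k\bar g\|_2^2$, which is finite. This proves (7). The last assertion follows from $\mathbb E\eta_t(\bar g)\to0$. ∎

### 5.2. Variance bound for the WE algorithm

Write $\operatorname{dist}_2$ for distance in $L^2(\mu)$.

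**Proposition 10.** *Let $r^2=\sum_{k\ge1}\operatorname{dist}_2(K^kW,\mathcal G)^2$. Any WE whose selection step obeys (1) satisfies*

$$
\sigma^2\le\frac{\mu(W)^2+r^2}{M-A^2}\le\frac{\mu(W)^2+r^2}{(1-2\varepsilon)N}.
$$

*Proof.* Put $X_t=\eta_t(W)^2/M$. By (1),

$$
\sum_i(\hat\omega_t^i)^2W(\hat\xi_t^i)^2\le X_t. \tag{8}
$$

With (3), this gives

$$
\operatorname{mut}_t(h)\le X_t,\qquad\sum_{k\ge0}\operatorname{mut}_t(K^kW)=\sum_i(\hat\omega_t^i)^2\,SW(\hat\xi_t^i)^2\le A^2X_t .
$$

Let $e_k$ be the residual of $K^kW$ after orthogonal projection onto $\mathcal G$. Selection conserves the projection, so (5) gives $\operatorname{sel}_t(K^kW)\le\eta_t(e_k^2)$. Proposition 9 with $g=W$ now yields

$$
M\langle X\rangle\le\mu(W)^2+A^2\langle X\rangle+r^2+o(1).
$$

Finally $\operatorname{sel}_t(Kh)=0$, so (6) gives $\sigma^2\le\limsup_T\langle X\rangle$. ∎

It remains to make $r$ small using few functions, and to show that $\mu(W)$ is close to $\mu(v)$.

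### 5.3. The conserved functions

**Lemma 11.** (i) *Let $K$ be reversible, on any state space, with absolute spectral gap $\gamma$. For $g\in L^2(\mu)$ and an integer $\ell\ge1$, there is a space $\mathcal U\ni1$ of dimension at most $1+2\ell\lceil\log_2(2/\gamma)\rceil$ such that*

$$
\sum_{k\ge0}\operatorname{dist}_2(K^kg,\mathcal U)^2\le\big(2^{-\ell}\|g\|_2/\gamma\big)^2 .
$$

(ii) *In (a) or (b), for every $g$ and $0<\delta\le1$, there is a space $\mathcal U\ni1$ of dimension at most $C\Lambda(\Lambda+\log(1/\delta))$ such that*

$$
\sum_{k\ge0}\operatorname{dist}_\infty(K^kg,\mathcal U)^2\le\delta^2\|g\|_1^2 .
$$

*Proof.* Let $J=\lceil\log_2(2/\gamma)\rceil$ and $a_j=1-2^{-j}$. The intervals $[a_j,a_{j+1})$ with $j<J$ cover $[0,1-\gamma]$. On the interval with left endpoint $a$, let $c_k(z)$ be the Taylor polynomial of $z^k$ at $a$ of degree $\ell-1$. The remainder $r_k(z)=z^k-c_k(z)$ is nonnegative, and

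$$
\sum_{k\ge0}|r_k(z)|=\sum_{i\ge\ell}\frac{(z-a)^i}{(1-a)^{i+1}}=\Big(\frac{z-a}{1-a}\Big)^\ell\frac1{1-z}\le\frac{2^{-\ell}}\gamma . \tag{9}
$$

For $z<0$, set $c_k(z)=(-1)^kc_k(-z)$. The bound (9) then holds for all $|z|\le1-\gamma$. The functions $c_k$ lie in a space $\mathcal C$ of piecewise polynomials of dimension $2\ell J$.

For (i), take the span of $1$ and the functions $c(K)\bar g$, $c\in\mathcal C$, and apply the spectral theorem.

In setting (a), part (ii) follows from (i). Indeed, $1/\gamma\le3t_{\rm mix}$ by [14, Chapter 12], and $\|\cdot\|_\infty\le e^{\Lambda/2}\|\cdot\|_2\le e^\Lambda\|\cdot\|_1$.

In setting (b), $K_0$ is self-adjoint on $L^2(\nu)$ and $K-K_0$ has rank at most two. Duhamel's formula gives

$$
K^k\bar g=K_0^k\bar g+\sum_{s<k}K_0^sy_{k-1-s},\qquad y_j=(K-K_0)K^j\bar g .
$$

Let $\mathcal U$ be spanned by $1$ and the functions $c(K_0)y$, with $c\in\mathcal C$ and $y\in\operatorname{span}\{\bar g\}+\operatorname{range}(K-K_0)$. Its dimension is at most $1+6\ell J$. Replacing each $K_0^s$ by $c_s(K_0)$ leaves the error

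$$
e_k=r_k(K_0)\bar g+\sum_{s<k}r_s(K_0)y_{k-1-s}.
$$

Expand in an orthonormal eigenbasis of $K_0$, and apply Young's convolution inequality with (9) to each coefficient. This gives

$$
\Big(\sum_k\|e_k\|_{L^2(\nu)}^2\Big)^{1/2}\le\frac{2^{-\ell}}\gamma\bigg[\|\bar g\|_{L^2(\nu)}+\Big(\sum_j\|y_j\|_{L^2(\nu)}^2\Big)^{1/2}\bigg].
$$

We have $\|y_j\|_{L^2(\nu)}\le2\|K^j\bar g\|_\infty$ and

$$
\|K^j\bar g\|_\infty\le2\cdot2^{-\lfloor j/t_{\rm mix}\rfloor}\|g\|_\infty . \tag{10}
$$

Also $\|g\|_\infty\le e^\Lambda\|g\|_1$ and $\|e_k\|_\infty\le e^{\Lambda/2}\|e_k\|_{L^2(\nu)}$. Therefore

$$
\Big(\sum_k\|e_k\|_\infty^2\Big)^{1/2}\le2^{-\ell}e^{C\Lambda}\|g\|_1 .
$$

Take $\ell$ of order $\Lambda+\log(1/\delta)$. ∎

### 5.4. The square function estimate

From now on $q=1+1/\Lambda$. For $g\ge0$, write

$$
g^*=\sup_{k\ge0}K^kg,\qquad \mathcal Mg=\sup_{t\ge0}\frac1{t+1}\sum_{k=0}^tK^kg .
$$

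We use two classical maximal inequalities. The first holds for every kernel preserving $\mu$ [11, Section VIII.6]. The second holds for reversible kernels [18, 20]. They state that

$$
\|\mathcal Mg\|_q\le\frac q{q-1}\|g\|_q,\qquad \Big\|\sup_{k\ge0}K^{2k}g\Big\|_q\le\frac q{q-1}\|g\|_q . \tag{11}
$$

**Lemma 12.** *For $g\ge0$ we have $\|g^*\|_q\le\Theta\|g\|_q$, with $\Theta=C\Lambda$ in (a) and $\Theta=C\Lambda^3$ in (b).*

*Proof.* In (a), apply the second inequality in (11) to $g$ and to $Kg$.

In (b), use Lemma 11(ii) with $\delta=1$. There is a space $\mathcal U$ of dimension $d\le C\Lambda^2$, and there are $g_k\in\mathcal U$, with

$$
\|K^kg-g_k\|_\infty\le\mu(g)\qquad(k\ge0).
$$

Fix $t$. As $\alpha$ ranges over the linear functionals on $\mathcal U$, the sequences $(\alpha(g_k))_{0\le k\le t}$ form a space of dimension at most $d$. Give this space the norm $\|a\|=(t+1)^{-1}\sum_k|a_k|$.

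By Auerbach's lemma, it has a basis of unit vectors $b^i$ whose coordinate functionals have norm one. So every sequence $a$ in the space obeys $|a_k|\le\|a\|\sum_i|b_k^i|$. The average of $\sum_i|b_k^i|$ over $k$ is at most $d$. Hence there is an index $k_0\le t$ such that

$$
|a_{k_0}|\le d\,\|a\|\quad\text{for every }a\text{ in the space.}
$$

Take $\alpha=K^{t-k_0}(x,\cdot)$. Then $a_k$ is within $\mu(g)$ of $K^{t-k_0+k}g(x)$, so

$$
K^tg(x)\le(d+1)\mu(g)+\frac d{t+1}\sum_{k=0}^{2t}K^kg(x)\le(d+1)\mu(g)+2d\,\mathcal Mg(x).
$$

Take the supremum over $t$ and apply the first inequality in (11). ∎

**Proposition 13.** *For $g\ge0$ we have $\|Sg\|_q\le B\|g\|_q$, with $B^2=C\Lambda^2/\kappa$ in (a) and $B^2=C\Lambda^4/\kappa$ in (b).*

*Proof.* We may assume $g\not\equiv0$. Write $g_k=K^kg$ and $G=g^*/\kappa$. If $K(x,y)>0$ and $y\ne x$, then $g_k(y)\le g_{k+1}(x)/\kappa\le G(x)$. Also $g_k(x)\le G(x)$.

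On $(0,G(x)]$, the second derivative of $z^q$ is at least $q(q-1)G(x)^{q-2}$. Expand $z^q$ about $g_{k+1}(x)$ and integrate against $K(x,\cdot)$ to get

$$
K(g_k^q)-g_{k+1}^q\ge\tfrac12q(q-1)\,G^{q-2}\,Vg_k .
$$

Let $I=\sum_k[K(g_k^q)-g_{k+1}^q]$. Then $(Sg)^2\le2\Lambda\,G^{2-q}I$. By stationarity the sum defining $\mu(I)$ telescopes, so $\mu(I)\le\mu(g^q)$. Hölder's inequality gives

$$
\|Sg\|_q\le\sqrt{2\Lambda}\;\|G\|_q^{1-q/2}\,\|g\|_q^{q/2}. \tag{12}
$$

By Lemma 12, and since $1-q/2\le1/2$, this is at most $\sqrt{2\Lambda\Theta/\kappa}\,\|g\|_q$. ∎

### 5.5. Finite chains

The choice of $q$ makes the $L^q$ and $L^1$ norms comparable. Since $\|g\|_\infty\le e^\Lambda\|g\|_1$,

$$
\|g\|_q\le\|g\|_\infty^{1-1/q}\|g\|_1^{1/q}\le e\,\|g\|_1 . \tag{13}
$$

*Proof of Theorem 2(a),(b).* The hypothesis on $N$ ensures $B/A\le\varepsilon$. By (2), (13) and Proposition 13,

$$
\mu(W)\le(1+\varepsilon)\mu(v)+\sum_{k\ge1}\varepsilon^k\|v\|_q\le(1+5\varepsilon)\mu(v).
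$$

Apply Lemma 11(ii) with $g=W$ and $\delta=\varepsilon$. The hypothesis on $N$ also ensures $\dim\mathcal U\le D-2$. For $\mathcal G=\mathcal U+\operatorname{span}\{W,Kh\}$ we get $r\le\varepsilon\mu(W)$. Proposition 10 gives (4). ∎

The proof covers the bin-based algorithm in the preprint version of [3], run with one state per bin and value function $W$, provided also $\#E\le D$. There, selection leaves $\eta_t$ unchanged, and each occupied state $x$ receives at least $M\eta_t(\{x\})W(x)/\eta_t(W)$ children. So (1) holds with $\mathcal G$ the space of all functions.

*Proof of Corollary 3.* At each point, $g\mapsto\sqrt{Vg}$ is a seminorm bounded by $\|\bar g\|_\infty$. Take $k_0=\lceil C\Lambda\rceil t_{\rm mix}$. By Cauchy–Schwarz and (10),

$$
v\le\sum_{k<k_0}\sqrt{V(K^kf)}+\sum_{k\ge k_0}\|K^k\bar f\|_\infty\le\sqrt{k_0}\,Sf+\mu(f).
$$

Proposition 13 and (13) give $\mu(v)\le CB\sqrt{\Lambda t_{\rm mix}}\,\mu(f)$. Insert this in (4). ∎

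*Proof of Theorem 5.* Apply (6) to the indicator of a state $x$. The time average of $\eta_t(\{x\})$ converges to $\mu(x)>0$ in $L^2$. So does that of $\hat\eta_t(\{x\})$, since the two differ by an average of bounded martingale differences. A subsequence converges almost surely, so infinitely many children are placed at $x$. Their successive mutations are independent samples from $K(x,\cdot)$. Hence $Q_t\to K$ almost surely.

In a neighborhood of $K$, stationary probabilities are bounded below and mixing is uniformly geometric. The series defining $h$, $S$ and $W$ therefore converge uniformly there. It follows that, almost surely,

$$
Q_th_t\to Kh,\qquad W_t\to W,\qquad \sum_k\|Q_t^kW_t-K^kW-c_t\|_\infty^2\to0,
$$

where $c_t$ is the difference between the stationary means of $W_t$ under $Q_t$ and $W$ under $K$.

Compare $\mathcal U_t$ with the space $\mathcal U$ used in the proof of Theorem 2. Using (5), we obtain almost surely

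$$
\operatorname{sel}_t(Kh)\to0,\qquad\limsup_{t\to\infty}\sum_{k\ge1}\operatorname{sel}_t(K^kW)\le\varepsilon^2\mu(W)^2 .
$$

Since $W>0$, inequality (8) holds up to an error that tends to zero. All these quantities are bounded by deterministic constants. By bounded convergence, the proof of Proposition 10 goes through with $r=\varepsilon\mu(W)$. ∎

### 5.6. Langevin dynamics

*Proof of Theorem 2(c).* Let $\mathcal L$ be the generator. Define the continuous-time square function and a Sobolev norm by

$$
S_0g=\Big(2\int_0^\infty|\nabla P_tg|^2dt\Big)^{1/2},\qquad\|g\|_*^2=\|\nabla g\|_2^2+L\|g\|_2^2 .
$$

Like $S$, the map $S_0$ is a pointwise seminorm with $\|S_0g\|_2=\|\bar g\|_2$. We bound $S_0$ on $L^q$ and then compare it with $S$.

*Step 1: the $L^q$ bound.* For smooth $g>0$, the chain rule gives

$$
(\mathcal L-\partial_t)(P_tg)^q=q(q-1)(P_tg)^{q-2}|\nabla P_tg|^2 .
$$

Let $I$ be the integral of the left side over $t>0$, and let $G=\sup_tP_tg$. Then $\mu(I)\le\mu(g^q)$ and $(S_0g)^2\le2\Lambda G^{2-q}I$. The second inequality in (11), applied on successively finer time grids, gives $\|G\|_q\le C\Lambda\|g\|_q$. As in (12),

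$$
\|S_0g\|_q\le C\Lambda\|g\|_q . \tag{14}
$$

By density this holds for all nonnegative $g\in L^2(\mu)$.

Also $\|u_0\|_2^2\le2/\lambda$, so $\|u_0\|_2\le\sqrt2\,e^{3\Lambda/2}\mu(u_0)$. Interpolating between $L^1$ and $L^2$ gives $\|u_0\|_q\le C\mu(u_0)$.

*Step 2: Sobolev bounds.* The integrated Bochner formula [4] gives

$$
\|\nabla^2g\|_2^2\le\|\mathcal Lg\|_2^2+L\|\nabla g\|_2^2 .
$$

Integrating along the semigroup, we find $2\int_0^\infty\|\nabla^2P_tg\|_2^2\,dt\le\|g\|_*^2$. Since $|\nabla S_0g|^2\le2\int_0^\infty|\nabla^2P_tg|^2dt$ and $-\mathcal LH_0=\bar f$, we get

$$
\|S_0g\|_*^2\le2\|g\|_*^2,\qquad\|u_0\|_*^2\le2+4L/\lambda\le6e^{2\Lambda}. \tag{15}
$$

*Step 3: discrete time.* Itô's formula gives $Vg=2\int_0^\tau P_a|\nabla P_{\tau-a}g|^2da$. Hence

$$
(Sg)^2=2\int_0^\infty P_{a(t)}|\nabla P_tg|^2dt,\qquad a(t)=\tau\lceil t/\tau\rceil-t .
$$

For the stationary process and $0\le a\le\tau$,

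$$
\mathbb E\big[(\phi(X_a)-\phi(X_0))^2\big]\le2\tau\|\nabla\phi\|_2^2 . \tag{16}
$$

Apply the triangle inequality in $L^2(dt\otimes\mathbb P_x)$, and then (16) with $\phi=|\nabla P_tg|$. By Step 2,

$$
\|Sg-S_0g\|_2^2\le2\tau\|g\|_*^2 . \tag{17}
$$

Next let $u=\sqrt\tau\,v$ and $H=\tau h$. Then

$$
u^2=\frac2\tau\int_0^\tau P_a|\nabla P_{\tau-a}H|^2da .
$$

On an eigenfunction of $-\mathcal L$ with eigenvalue $z>0$, the map $\bar f\mapsto P_tH-H_0$ has multiplier $\tau e^{-tz}/(1-e^{-\tau z})-1/z$. Direct integration gives

$$
\frac z\tau\int_0^\tau\Big(\frac{\tau e^{-tz}}{1-e^{-\tau z}}-\frac1z\Big)^2dt=\tau\Big(\frac12\coth\frac{\tau z}2-\frac1{\tau z}\Big)\le\frac\tau2 .
$$

So $u$ is within $\sqrt\tau$ of $(\tau^{-1}\int_0^\tau P_a(u_0^2)\,da)^{1/2}$ in $L^2(\mu)$. By (16) with $\phi=u_0$,

$$
\|u-u_0\|_2\le\sqrt\tau\,\big(1+\sqrt2\,\|u_0\|_*\big). \tag{18}
$$

*Step 4: conclusion.* The map $S$ is 1-Lipschitz on $L^2(\mu)$. Induction using (15), (17) and (18) gives, for all $k\ge0$,

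$$
\|S^ku-S_0^ku_0\|_2\le C\,2^{k/2}\sqrt\tau\,e^\Lambda\le2^{k/2}\varepsilon\mu(u_0),
$$

provided $C_0$ is large. In particular, $|\mu(u)-\mu(u_0)|\le\varepsilon\mu(u_0)$.

The hypothesis on $N$ makes $A\ge2$ and $C\Lambda/A\le\varepsilon$. Summing (2) with the help of (14), we get $\sqrt\tau\,\mu(W)\le(1+C\varepsilon)\mu(u_0)$. Hence $\mu(W)\le(1+C\varepsilon)\mu(v)$.

Finally, $\|W\|_2\le e^{C\Lambda}\mu(v)$, and $K$ has absolute spectral gap $1-e^{-\lambda\tau}\ge e^{-C\Lambda}$. Lemma 11(i), with $\ell$ of order $\Lambda$, gives a space of dimension $O(\Lambda^2)$ for which $r\le\varepsilon\mu(v)$. Adjoin $W$ and $Kh$, and apply Proposition 10. ∎

### 5.7. The lower bounds

For any WE with $N$ particles and any $g\ge0$, the Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb E\sum_i(\hat\omega_t^i)^2g(\hat\xi_t^i)^2\ge\frac1N\,\mathbb E\,\hat\eta_t(g)^2\ge\frac1N\,\mathbb E\,\eta_t(g)^2 . \tag{19}
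$$

With (6) and $g=v$, this recovers the bound $\sigma^2\ge\mu(v)^2/N$ of [21] for our class of schemes.

*Proof of Proposition 6.* Use (6) and (19) with $g=v$, then Proposition 9 with $g=v$, and then (19) with $g=Sv$. This gives

$$
N\sigma^2\ge\mu(v)^2+\frac{\mu(Sv)^2}{N}.
$$

It remains to show that $\mu(Sv)\ge c\,\mu(v)\log n$.

Here $h=\mathbf 1_{\{0\}}-1/n$, so $v$ is even and supported on $\{-1,0,1\}$. Let $Y=\sum_xv(x)=n\mu(v)$. Fix $1\le x\le n/12$, and let $k_x=\lceil Cx^2\rceil$ with $C$ large. The standard bound $K^k(y,y')\le1/n+O(k^{-1/2})$ shows that

$$
\sum_{|y|\le x}K^{k_x}v(y)\le Y/2 .
$$

At time zero the corresponding sum is $Y$. By symmetry, it decreases in step $k$ by $\frac12[K^kv(x)-K^kv(x+1)]$. Hence

$$
\sum_{k<k_x}\big[K^kv(x)-K^kv(x+1)\big]\ge Y .
$$

For any $g$ we have $Vg(x)\ge\frac18(g(x)-g(x+1))^2$. By Cauchy–Schwarz, $Sv(x)^2\ge Y^2/(8k_x)$, so $Sv(x)\ge cY/x$. Sum over $x$. ∎

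*Proof of Proposition 7.* Here $\mu(0)=2/(n+1)$, and $\mu(x)=1/(n+1)$ otherwise. The function $v$ vanishes off $0$, so $\mu(v)=2v(0)/(n+1)$.

Let $X_t=\eta_t(\{n-1\})$. Since $\eta_{t+1}(\{0\})\ge\hat\eta_t(\{n-1\})$, equations (6) and (19) give

$$
N\sigma^2\ge v(0)^2\limsup_T\langle X^2\rangle .
$$

For $0\le i\le n-2$, a particle at $n-1$ in generation $t+i$ descends from a particle at $n-1-i$ in generation $t$. So at most $N$ of the numbers $X_t,\ldots,X_{t+n-2}$ are nonzero. Therefore

$$
\mathbb E\sum_{i=0}^{n-2}X_{t+i}^2\ge\frac1N\Big(\sum_{i=0}^{n-2}\mathbb EX_{t+i}\Big)^2\longrightarrow\frac{(n-1)^2}{N(n+1)^2}\qquad(t\to\infty).
$$

Dividing by $n-1$ gives a lower bound on $\limsup_T\langle X^2\rangle$, and the result follows. ∎

*Proof of Proposition 8.* The idea is that a few particles cannot represent the weight of every well. Under negatively correlated selection, these fluctuations force a large variance for $f$.

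Let $Y=\sum_z2^{\operatorname{dist}(z,2b\mathbb Z)}\ge n2^b$. Write

$$
F(z)=\mu(\{0,\ldots,z\}),\qquad \nabla g(z)=g(z+1)-g(z),\qquad \pi(z)=\mu(z)K(z,z+1).
$$

Let $g_a=\mathbf 1_{\{z>a\}}$, with Poisson solution $h_a$. Summing the Poisson equation against $\mu$ over $\{0,\ldots,z\}$ gives

$$
\pi(z)\nabla h_a(z)=F(\min\{z,a\})\,\big(1-F(\max\{z,a\})\big). \tag{20}
$$

We have $h=h_{bn}$ and $1/2\le F(bn)\le2/3$. Also $\mu(z)+\mu(z+1)=12\pi(z)$, and $v(z)$ is at most the sum of the increments of $h$ on the edges at $z$. So (20) gives

$$
\mu(v)\le24bn . \tag{21}
$$

Consider the barrier tops $a=2bj$ with $n/4\le j\le3n/4$. For these, $\pi(a)=1/(4Y)$ and $1/4\le F(a)\le4/5$. By (20), the functions $3h-h_a$ and $(4/Y)h-g_a$ are nondecreasing.

The kernel $K$ preserves monotonicity, since $K(z,z+1)+K(z+1,z)\le1$. Fix $z<z'$ and write $[g]=g(z')-g(z)$. For $i\in\{0,1\}$ and $k\ge i$, the function $K^ih-K^kh=\sum_{i\le s<k}K^s\bar f$ is nondecreasing. Therefore

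$$
0\le[K^kg_a]\le\frac4Y[K^kh]\le\frac4Y[K^ih],\qquad\sum_{k\ge i}[K^kg_a]=[K^ih_a]\le3[K^ih].
$$

Multiplying these bounds,

$$
\sum_{k\ge i}[K^kg_a]^2\le\frac{12}Y[K^ih]^2 . \tag{22}
$$

The mutation variance of $g$ is a combination of the terms $[g]^2$, with nonnegative coefficients that do not depend on $g$. The same is true of the selection variance. Indeed, $\sum_jZ_t^j=1$ implies

$$
\operatorname{sel}_t(g)=-\sum_{j<j'}\operatorname{Cov}(Z_t^j,Z_t^{j'}\mid\mathcal F_t)\,\big(g(\xi_t^j)-g(\xi_t^{j'})\big)^2,
$$

and the covariances are nonpositive. Combining (22) with (6) and (7), we obtain

$$
\limsup_T\langle\eta(\bar g_a)^2\rangle\le12\sigma^2/Y . \tag{23}
$$

There are $n/2+1$ barrier tops under consideration, and their means $\mu(g_a)$ are spaced at least $1/(2n)$ apart. But $a\mapsto\eta_t(g_a)$ takes at most $N+1$ values. So at least $n/2-N\ge n/4$ of them have $|\eta_t(\bar g_a)|\ge1/(4n)$.

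Summing (23) over $a$ now gives $\sigma^2\ge cY/n^2\ge cn^3$. With (21), this proves the proposition. ∎
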